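# Consistency of Devroye's estimate of the mode over classes of irregular kernels

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Estimation of the mode, kernel estimate, unbounded kernels, weak and strong consistency, counterexamples.

*AMS subject classifications:* Primary 62G05; secondary 60F15, 60F10.

## ABSTRACT

The mode of a uniformly continuous density on $\mathbb R^d$ can be estimated by ranking the first $\lambda_n$ of $n$ observations with a kernel estimate of bandwidth $h_n$. Let $h_n\to0$, $nh_n^d\to\infty$ and $\lambda_n\to\infty$. We show that the estimate is weakly consistent for all bounded kernels if and only if $\liminf nh_n^d/\log\lambda_n>0$. For strictly decreasing $h_n$, it is strongly consistent for all bounded kernels if and only if $\liminf nh_n^d/\log n>0$, however slowly $\lambda_n$ grows. For the kernels whose high level sets are no larger than those of a given, possibly unbounded, density, we find the exact condition for weak consistency and, under monotonicity assumptions, for strong consistency.

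## 1. INTRODUCTION

Let $X_1,X_2,\ldots$ be independent random vectors with a uniformly continuous density $f$ on $\mathbb R^d$, and put $M=\max_x f(x)$. Given a density $K$ and a number $h_n>0$, form the kernel estimate
$$f_n(x)=\frac1{nh_n^d}\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n}\Big).\tag{1}$$
Parzen (1962) estimated the mode by maximizing $f_n$ over the whole space. Devroye (1979) proposed instead to choose $Z_n$ among $X_1,\ldots,X_{\lambda_n}$ so that
$$f_n(Z_n)=\max_{i\le\lambda_n}f_n(X_i).\tag{2}$$
We assume throughout that
$$h_n\to0,\qquad \mu_n:=nh_n^d\to\infty,\qquad n\ge\lambda_n\to\infty.\tag{3}$$
For given sequences, call $K$ *weakly (strongly) consistent* if $f(Z_n)\to M$ in probability (almost surely) for every uniformly continuous density $f$ and every way of breaking ties.

Property 2 of Devroye (1979) asks nothing of the smoothness, shape or tails of the kernel. It says that every bounded density $K$ is weakly consistent when
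$$\mu_n/\log\lambda_n\to\infty,\tag{4}$$
and strongly consistent when, in addition,
$$\sum_n e^{-\alpha\mu_n}<\infty\quad\text{for all }\alpha>0.\tag{5}$$
We ask how far the bandwidth conditions and the boundedness of $K$ can be relaxed in a statement of this generality.

Later work has concentrated on regular kernels. Romano (1988) proved strong consistency of Parzen's estimate for $d=1$ when $\mu_n/\log n\to\infty$. Abraham, Biau and Cadre (2003, 2004) obtained consistency, rates and limit laws for (2) with $\lambda_n=n$. Chacón (2020) gives a survey.

The closest results for smaller bandwidths concern random geometric graphs. Penrose (2003) treats the maximum degree, which corresponds to the uniform kernel on a ball, and Otsuka (2026) studies where it is attained. McDiarmid and Müller (2011) determine the size of $\sup_xf_n(x)$ when $\mu_n$ is of order $\log n$, for bounded kernels with bounded support and regular level sets. The large deviation computation in our Lemma 3 is of the same type as theirs. We know of no earlier necessary conditions for (2) with general bounded kernels, and of no consistency criterion for it with unbounded kernels.

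Section 2 treats bounded kernels and Section 3 unbounded ones. All the counterexamples work however ties are broken.

## 2. BOUNDED KERNELS

THEOREM 1. *Assume* (3). *Every bounded density is weakly consistent if and only if*
$$\liminf_n\mu_n/\log\lambda_n>0.\tag{6}$$
*If* (6) *fails, there are a bounded density $K$, an infinitely differentiable density $f$ with compact support, and $b<M$, such that $\limsup_nP\{f(Z_n)\le b\}=1$.*

For regular kernels and bandwidths, $f_n$ converges almost surely at a fixed point when $\mu_n/\log\log n\to\infty$ (Deheuvels 1974). One might therefore hope to weaken (5) greatly by letting $\lambda_n$ grow very slowly. The next theorem rules this out.

THEOREM 2. *Assume* (3). *Every bounded density is strongly consistent if*
$$\liminf_n\mu_n/\log n>0.\tag{7}$$
*Conversely, let $h_n$ be strictly decreasing and let* (7) *fail. Then for every uniformly continuous density $f$ and every $a>0$ there is an open, rotation invariant subset $U$ of the unit ball such that, when $K$ is the uniform density on $U$,*
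$$\liminf_nf(Z_n)\le a\quad\text{almost surely.}$$

*Remarks.* (1) Condition (4) says that $\lambda_ne^{-\alpha\mu_n}\to0$ for all $\alpha>0$, and (6) says that this holds for some $\alpha>0$. If $h_n$ decreases, then $\mu_m\le2\mu_n$ for $n<m\le2n$, so (7) is equivalent to convergence of the series (5) for some $\alpha>0$. Thus, under (3) and for strictly decreasing bandwidths, the best possible form of Property 2 is obtained by replacing "all $\alpha$" with "some $\alpha$".

(2) The kernel in Theorem 1 consists of bumps that move out to infinity. Devroye (1979, Section 2) displays a kernel with such bumps for another purpose.

(3) The set in Theorem 2 is a random union of thin spherical shells. It is small, but one of its many dilates $h_nU$ captures a whole cluster of observations. This is in the spirit of Rudin's (1964) counterexample for Riemann sums.

## 3. A GENERALIZATION TO UNBOUNDED KERNELS

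Let $K$ be any finite-valued density, and let $T(t)=|\{K>t\}|$, where $|\cdot|$ is Lebesgue measure. A density $K'$ is *dominated* by $K$ if $|\{K'>t\}|\le T(t)$ for all large $t$. Thus $K$ dominates itself, its rearrangements and all bounded densities. Put
$$\Phi(\theta)=\int(e^{\theta K}-1),\qquad \Delta_n(\varepsilon,m)=\int\bar K\,\big(m^{\bar K/(\varepsilon\mu_n)}-1\big),\qquad\bar K=\min(K,\varepsilon\mu_n).\tag{8}$$

THEOREM 3. *Assume* (3).

(i) *If $\Phi(\theta)<\infty$ for some $\theta>0$, then all densities dominated by $K$ are weakly consistent if and only if* (6) *holds.*

(ii) *If $\Phi(\theta)=\infty$ for all $\theta>0$, then all densities dominated by $K$ are weakly consistent if and only if*
$$\Delta_n(\varepsilon,\lambda_n)\to0\quad\text{for all }\varepsilon>0.\tag{9}$$

THEOREM 4. *Assume* (3), *and suppose that, from some index on,*
$$h_n\text{ is strictly decreasing},\qquad\lambda_n\text{ is nondecreasing},\qquad\mu_n/\log n\uparrow\infty.\tag{10}$$
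*Then all densities dominated by $K$ are strongly consistent if and only if*
$$\sum_n\lambda_n\mu_nT(\varepsilon\mu_n)<\infty\quad\text{for all }\varepsilon>0.\tag{11}$$

COROLLARY. *Assume* (3) *and let $1\le p<\infty$. All densities in $L^p$ are weakly consistent if and only if $\lambda_n=O(\mu_n^{p-1})$. Under* (10), *they are all strongly consistent if and only if $n\lambda_n=O(\mu_n^{p-1})$.*

In particular, no sequences satisfying (3) serve for all densities $K$. When $\lambda_n=n$, a bandwidth satisfying (3) can give weak consistency throughout $L^p$ exactly when $p>2$. One satisfying (3) and (10) can give strong consistency throughout $L^p$ exactly when $p>3$.

Theorems 3 and 4 give the best conditions that depend only on the measures of the high level sets of $K$. An individual kernel may do better, as the following example shows.

THEOREM 5. *Assume* (3). *Let $\beta>2$, and let $K(x)$ be proportional to $(\log(1/\|x\|))^\beta$ for $0<\|x\|<1$ and zero elsewhere. For any given uniformly continuous density $f$, we have $f(Z_n)\to M$ in probability if and only if*
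$$\mu_n/(\log\lambda_n)^{\beta-1}\to\infty.\tag{12}$$

*Remark.* Since $\Delta_n(\varepsilon,\lambda_n)\ge\varepsilon\mu_n(\lambda_n-1)T(\varepsilon\mu_n)$, condition (9) for this kernel requires $\mu_n/(\log\lambda_n)^\beta\to\infty$. The shape of the kernel thus gains a full factor $\log\lambda_n$.

## 4. PROOFS

We often drop the subscript $n$. We write $V$ for the volume of the unit ball, and $\rho_n=(\log\lambda_n)/\mu_n$. The points $X_1,\ldots,X_\lambda$ are the *candidates*, and
$$S_i=\sum_{j\le n,\ j\ne i}K\big((X_i-X_j)/h\big)$$
is the *score* of $X_i$. Rule (2) picks a candidate with the largest score, so multiplying $K$ by a positive constant changes nothing.

For real $\theta$,
$$E\{e^{\theta S_i}\mid X_i=x\}\le\exp\Big\{(n-1)h^d\int(e^{\theta K(u)}-1)f(x-hu)\,du\Big\}.\tag{13}$$
If $Y$ is a sum of independent $[0,B]$-valued variables and $EY\le m$, Chernoff's inequality gives
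$$P\{Y\ge t\}\le(em/t)^{t/B}.\tag{14}$$

LEMMA 1. *Let $G$ be a ball with $\gamma=P\{X_1\in G\}>0$. Let $\varphi\ge0$ vanish outside a ball of radius $r$, and suppose that $f(x-y)\ge b$ whenever $x\in G$ and $\varphi(y)>0$. Let $\Pi$ be a Poisson process of intensity $sn$, where $0<s<b$, and put $q=P\{\sum_{y\in\Pi}\varphi(y)\ge t\}$. There is $c>0$, depending only on $d,M,\gamma,s/b$, with the following property. If $\lambda\le n$ and $\min(\lambda,r^{-d})\ge1/c$, then with probability at least*
$$1-\exp\{-cq\min(\lambda,r^{-d})\}-e^{-cn}$$
*some candidate $X_i\in G$ has $\sum_{j\le n,\,j\ne i}\varphi(X_i-X_j)\ge t$.*

*Proof.* Put $\eta=(1-s/b)/2$, $c_1=\min(\eta,\gamma/(2^{d+1}MV))$ and $J=\lfloor c_1\min(\lambda,r^{-d})\rfloor$. Call $i\le J$ free if $X_i$ lies in $G$ and is farther than $2r$ from $X_1,\ldots,X_{i-1}$. Given those points, this has probability at least $\gamma/2$.

Let $N$ be an independent Poisson variable with mean $(1-2\eta)n$. Then $X_{J+1},\ldots,X_{J+N}$ form a Poisson process of intensity $(s/b)nf$. They belong to the sample unless $N>(1-\eta)n$, which has probability at most $e^{-\eta^2n/2}$.

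Given $X_1,\ldots,X_J$, the sums over this process attached to the free indices involve disjoint sets. They are therefore independent, and each reaches $t$ with probability at least $q$. The probability that none does is at most $(1-\gamma q/2)^J$. Q.E.D.

LEMMA 2. *Let $0\le H\le B$ be integrable, and let $Y$ be the sum of $H$ over a Poisson process of intensity $s$. If $\theta\ge0$ and $m=s\int He^{\theta H}\ge8B$, then $P\{Y\ge m/2\}\ge\frac12e^{-3\theta m/2}$.*

*Proof.* Define $Q$ by $dQ/dP=e^{\theta Y}/Ee^{\theta Y}\le e^{\theta Y}$. Under $Q$, the variable $Y$ has mean $m$ and variance $s\int H^2e^{\theta H}\le m^2/8$. Hence $Q\{m/2\le Y\le3m/2\}\ge1/2$. Q.E.D.

Fix $0<\varepsilon<M$ and call $x$ *low* if $f(x)\le M-\varepsilon$. For a triple $(n,h,\lambda)$, let $F(n,h,\lambda)$ be the event that some low $X_i$ with $i\le\min(2\lambda,n)$ has
$$S_i>\max_{j\le\lambda}S_j-\varepsilon\mu/4.$$

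LEMMA 3. *Suppose that $\Phi(\theta)<\infty$ for some $\theta>0$. Let $G$ be a closed ball with $f\ge M-\varepsilon/8$ on a neighbourhood of $G$. For every $C$ there is $c>0$ such that*
$$P\{F(n,h,\lambda),\ X_\ell\in G\}\le e^{-c\mu}$$
*whenever $h\le c$, $\mu\ge1/c$, $\ell\le\lambda\le n$ and $\log\lambda\le C\mu$.*

*Proof.* By symmetry take $\ell=1$. If the assertion is false, there is a sequence of triples with $h\to0$, $\mu\to\infty$ and $(\log\lambda)/\mu\to\rho\in[0,C]$ along which the probability is $e^{-o(\mu)}$. We show that it is exponentially small in $\mu$ along any such sequence.

Put $a=M-3\varepsilon/4$, $b=M-\varepsilon/4$ and
$$y(s)=\inf_{\theta>0}\frac{\rho+s\Phi(\theta)}\theta<\infty.$$
As $\Phi(\theta)\ge\theta$, we have $y(b)\ge y(a)+\varepsilon/2$. Let $y_1=y(a)+\varepsilon/8$ and $y_2=y_1+\varepsilon/4<y(b)$.

Choose $\theta>0$ with $\theta y_1-a\Phi(\theta)>\rho$. By uniform continuity and dominated convergence, the integral in (13) is eventually at most $a\Phi(\theta)$ for all low $x$. So the probability that some low $X_i$ with $i\le\min(2\lambda,n)$ has $S_i\ge y_1\mu$ is at most $2\lambda e^{-\mu(\theta y_1-a\Phi(\theta))}$, which is exponentially small. It remains to bound
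$$P\{X_1\in G,\ \max_{j\le\lambda}S_j<y_2\mu\}.\tag{15}$$
For $R\ge1$, let $K_R$ be the restriction of $K$ to $\{K\le R,\ \|x\|\le R\}$, and define $\Phi_R$ accordingly.

If $\rho=0$, then $y(b)=b$. Choose $R$ with $b\int K_R>y_2$. Given $X_1\in G$, the score $S_1$ is at least a sum of independent $[0,R]$-valued variables with mean at least $(1-1/n)b\mu\int K_R$. Bernstein's inequality makes (15) exponentially small.

Let $\rho>0$. The continuous functions $(\rho+b\Phi_R(\theta))/\theta$ increase with $R$ and, for large $R$, tend to infinity as $\theta\to0$ or $\infty$. Their sublevel sets are nested and compact, so their minima $y_R$ increase to $y(b)$. Choose $R$ and $y_3$ with $y_2<y_3<y_R$.

The function $I(y)=\sup_{\theta\ge0}(\theta y-b\Phi_R(\theta))$ is convex, with $I(0)=0$ and $I(y_R)\le\rho$. Hence $I(y_3)<\rho$. By Cramér's theorem (Dembo and Zeitouni 1998, Section 2.2), the average of $m$ independent variables with cumulant generating function $b\Phi_R$ is at least $y_3$ with probability $e^{-mI(y_3)+o(m)}$.

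Taking $m=\lfloor\mu\rfloor$, we may apply Lemma 1 with $\varphi=K_R(\cdot/h)$, intensity $bn$, $t=y_2\mu$, and
$$q\ge e^{-\mu I(y_3)-o(\mu)},\qquad\min(\lambda,r^{-d})\ge\lambda/(R^d\mu)=e^{\rho\mu-o(\mu)}.$$
Since $n\ge\mu$, (15) is again exponentially small. Q.E.D.

The next lemma is a truncation argument of the kind used by Baum and Katz (1965).

LEMMA 4. *Let $m_n\ge2$ and $\Delta_n(\varepsilon,m_n)\to0$. Then for all large $n$,*
$$P\{\max_{i\le\lambda}|S_i-\mu f(X_i)|>5\varepsilon\mu\}\le2\lambda m_n^{-4}+M\lambda\mu T(\varepsilon\mu).\tag{16}$$
*The same holds if one specified observation is deleted from the sample.*

*Proof.* The last term bounds the probability that replacing $K$ by $\bar K$ changes the score of some candidate. Put $\theta=(\log m_n)/(\varepsilon\mu)$. For $z\ge0$, both $e^z-1$ and $1-e^{-z}$ differ from $z$ by at most $z(e^z-1)$. Also $\int\bar K(u)f(x-hu)\,du\to f(x)$ uniformly in $x$.

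Thus the exponent in (13), for $\bar K$ and $\pm\theta$, is at most $\theta\mu(\pm f(x)+\varepsilon)$ for large $n$. This remains true with $n-2$ in place of $n-1$. Each tail therefore has probability at most $e^{-4\theta\varepsilon\mu}=m_n^{-4}$. Q.E.D.

*Proof of Theorems 1 and 3: sufficiency.* Finiteness of $\Phi(\theta)=\theta\int_0^\infty e^{\theta t}T(t)\,dt$ passes to dominated densities, and holds for bounded ones. Under (6), Lemma 3 gives, for each fixed $\ell$ and large $n$,
$$P\{f(Z_n)\le M-\varepsilon\}\le P\{X_1\notin G\}^\ell+\ell e^{-c\mu}.$$
This proves sufficiency in Theorems 1 and 3(i).

By Fatou's lemma, (9) implies $\rho_n\to0$. Write $\Delta_n(\varepsilon,\lambda)=\int T\,d\psi$, where $\psi(t)=\bar t(e^{\rho_n\bar t/\varepsilon}-1)$ and $\bar t=\min(t,\varepsilon\mu)$. For any density, the range $t\le t_0$ contributes at most $e^{\rho_nt_0/\varepsilon}-1$. Hence (9) passes to dominated densities, and it holds for all bounded densities when $\rho_n\to0$.

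Under (9), both terms in (16) tend to zero with $m_n=\lambda_n$, for every $\varepsilon$. Since $\max_{i\le\lambda}f(X_i)\to M$ almost surely, weak consistency follows.

*Necessity.* Let $g$ be a smooth density that vanishes for $\|x\|\ge1/4$ and equals its maximum for $\|x\|\le1/8$. For a unit vector $z$, put
$$f(x)=(1-2w)g(x)+wg(x-3z)+wg(x-4z),\qquad 1/4\le w<1/3.$$
The central peak has height $M$ and the other two have height $b=wg(0)<M$. The choice of $w$ can make $M-b$ as small as we please. Put $s=g(0)/5<b$, and let $G$ be the ball of radius $1/16$ about $4z$.

We construct, up to normalization, a kernel
$$K'(x)=K_0(x)+\sum_{j\ge1}H_j(x-z/h_{n_j}).$$
Here $K_0$ is the uniform density on the unit ball, each $H_j\ge0$ is bounded and vanishes outside that ball, $h_{n_1}\le1/16$ and $h_{n_{j+1}}\le h_{n_j}/6$. The summands have disjoint supports. Let $K_{j-1}$ be the sum of those preceding the $j$th bump.

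At time $n=n_j$, a candidate in the central peak receives its whole score from $K_{j-1}$. Indeed, its distances to other observations lie in $[0,1/2]\cup[5/2,9/2]$. The $j$th bump responds only to distances within $1/16$ of 1, and later bumps only to distances above 5.

A candidate in $G$ does profit from the $j$th bump. To it we apply Lemma 1 with $\varphi(y)=H_j((y-z)/h)$. Then $q$ is the probability that the sum of $H_j$ over a Poisson process of intensity $s\mu$ reaches $t$. In all cases $\min(\lambda,r^{-d})\ge\lambda/\mu$.

It suffices to find, given $K_{j-1}$, an arbitrarily large $n_j$ and a function $H_j$ such that a candidate in $G$ beats all central candidates with probability bounded below independently of $j$. Then $f(Z_{n_j})\le b$ with that probability. Case A below proves necessity in Theorems 1 and 3(i). The four cases together cover Theorem 3(ii).

*Case A: $\rho_n\to\infty$ along a subsequence.* Let $H_j$ equal $c_j=(2-2^{-j})/V$ on the ball of radius $2^{-j}$ about the origin. Then $K'$ is bounded and integrable, and $K_{j-1}\le c_{j-1}$.

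Put $\kappa=\log\lambda/\log\rho_n$. Along the subsequence $\kappa\to\infty$, and $(\nu\mu/\kappa)^\kappa=\lambda^{-1+o(1)}$ for every fixed $\nu>0$. Choose $\alpha<1<\alpha'$ with $\alpha c_j=\alpha'c_{j-1}$, and let $t=\alpha c_j\kappa$.

By (14), a score from $K_{j-1}$ reaches $t$ with probability at most $\lambda^{-\alpha'+o(1)}$. So, with probability tending to one, no central candidate reaches $t$. On the other hand, with $k=\lceil\alpha\kappa\rceil$ and $\nu=sV2^{-jd}$,
$$q\ge e^{-\nu\mu}(\nu\mu/k)^k=\lambda^{-\alpha+o(1)}.$$
Thus $q\lambda/\mu\to\infty$, and $n_j$ can be chosen so that $P\{f(Z_{n_j})\le b\}\ge1-1/j$.

In the other cases $H_j$ is the symmetric decreasing rearrangement of the restriction of $K$ to a set $E_j\subset\{K>B_j\}$ on which $K$ is bounded. We take $B_1=1/V$ and $B_{j+1}=\sup_{E_j}K$. The $E_j$ are then disjoint, and $H_j$ is supported by a ball of volume $|E_j|\le V$. Moreover $1\le\int K'\le2$, so the normalized $K'$ is dominated by $K$.

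*Case B: $\rho_n\to\rho\in(0,\infty)$ along a subsequence, and $\Phi(\theta)=\infty$ for all $\theta>0$.* By (14) there is a constant $A$, depending on $K_{j-1}$, such that with probability tending to one all candidates receive less than $A\mu$ from $K_{j-1}$. Put $\theta=\rho/(6A)$. Since $\int_{K>B_j}Ke^{\theta K}=\infty$, we can choose $E_j$ with $s\int_{E_j}Ke^{\theta K}=2A$. For $t=A\mu$ and large $n$, Lemma 2 gives $q\ge\frac12e^{-\rho\mu/2}$. So $q\lambda/\mu\to\infty$, as required.

Now suppose that $\rho_n\to0$. By Lemma 4, the scores from $K_{j-1}$ equal $\mu f(X_i)\int K_{j-1}+o_P(\mu)$, uniformly over the candidates. It is then enough that a candidate in $G$ receive $t=\delta\mu$ from the $j$th bump, where $\delta>0$ depends on neither $j$ nor $w$. For we may choose $w$ at the outset so that $M-b\le\delta/3$.

*Case C: $\rho_n\to0$, and $\lambda\mu T(\delta\mu)>\tau$ infinitely often for some $\delta,\tau>0$.* For such an $n$, large enough, take $E_j\subset\{K>\delta\mu\}$ with $|E_j|=\tau/(\lambda\mu)$. Then $q\ge1-e^{-s\tau/\lambda}$ and $r^{-d}=V\lambda n/\tau\ge\lambda$. Lemma 1 gives a probability bounded below independently of $j$.

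*Case D: $\rho_n\to0$ and $\lambda\mu T(\delta\mu)\to0$ for all $\delta>0$, but $\Delta_n(\varepsilon,\lambda)>\tau$ infinitely often for some $\varepsilon,\tau>0$.* Put $\theta=\rho_n/\varepsilon$ and $\delta=\min(s\tau/4,\varepsilon/6)$. The contribution of $\{K\le1/\theta\}$ to $\Delta_n$ tends to zero by dominated convergence. That of $\{K>\delta\mu/4\}$ is at most $\varepsilon\mu\lambda T(\delta\mu/4)\to0$. So, for infinitely many $n$, we can choose
$$E_j\subset\{1/\theta<K\le\delta\mu/4\},\qquad s\int_{E_j}Ke^{\theta K}=2\delta.$$
Lemma 2 gives $q\ge\frac12\lambda^{-3\delta/\varepsilon}\ge\frac12\lambda^{-1/2}$. Since $|E_j|\le\theta$, we have $r^{-d}\ge V\varepsilon n/\log\lambda$. Hence $q\min(\lambda,r^{-d})\to\infty$. Q.E.D.

The counterexamples to strong consistency use *random shells*. Given $0<\pi<1$ and an even integer $L$, divide $(0,1)$ into $L$ equal open intervals. Regard each interval as a circle, and choose on it, uniformly and independently, an open arc of relative length $\pi$. Let $E(\pi,L)$ be the set of $x$ for which $\|x\|^d$ lies inside an interval and on its arc.

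This set is open and rotation invariant, and its volume is exactly $\pi V$. Points whose values of $\|x\|^d$ lie in different intervals belong to it independently, each with probability $\pi$. All such sets below are independent of each other and of the sample.

*Proof of Theorem 2: sufficiency.* Let $K\le B$, and let $\mu_n\ge c_0\log n$ for large $n$. Fix $\varepsilon\in(0,M)$ and a small $\eta>0$. Round $n$ up to the nearest integer $n'$ of the form $\lceil(1+\eta)^l\rceil$. Round $h_n$ up to the nearest integer power $h'$ of $1+\eta$, and round $\lambda_n$ down to the nearest power $\lambda'$ of 2. Let $S_i'$ be the score for $(n',h')$.

Given $X_i$, the difference $|S_i-S_i'|$ is at most a sum of independent $[0,B]$-valued variables. For large $n$ their total mean is at most
$$M\mu\Big(\int|K(u)-K(uh/h')|\,du+2\eta(1+\eta)^d\Big)\le\delta\mu.$$
Here $\delta=\delta(\eta)\to0$ as $\eta\to0$, because dilation is continuous in $L^1$. For small $\eta$, (14) yields
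$$P\{|S_i-S_i'|\ge\varepsilon\mu/8\}\le(8e\delta/\varepsilon)^{\varepsilon\mu/(8B)}\le n^{-3}.$$
So, almost surely for large $n$, all these differences are below $\varepsilon\mu/8$. In that case, if $Z_n$ is low, $F(n',h',\lambda')$ occurs.

For each $l$ only $O(l^2)$ triples $(n',h',\lambda')$ arise. For fixed $\ell$ and large $l$, Lemma 3 bounds each $P\{F(n',h',\lambda'),X_\ell\in G\}$ by $e^{-c'l}$, with $c'>0$. By the Borel–Cantelli lemma, $Z_n$ is low only finitely often, almost surely on $\{X_\ell\in G\}$. Almost surely some $X_\ell$ lies in $G$.

*The converse.* Choose a closed ball $G$ and $b>0$ with $b\le f\le a$ on a neighbourhood of $G$. Put
$$p=\frac{b}{8e^5M},\qquad E_j=E(p2^{-j},L_j),\qquad U=\bigcup_{j\ge1}E_j,$$
with $L_j$ chosen below. Then $0<|U|\le pV$. We use the indicator of $U$ as the kernel.

Fix $j$, and let $N\to\infty$ along a subsequence on which $\mu_N=o(\log N)$. For $N\le n\le2N$, both $h_n^{-d}$ and $\lambda_n$ lie in $[1,2N]$. By the pigeonhole principle there is a set $\mathcal N$ of at least $\sqrt N$ such indices on which $h_n^d$ and $\lambda_n$ each vary by a factor of at most 2.

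Let $n_0,h,\lambda$ be the minima of $n,h_n,\lambda_n$ over $\mathcal N$, and put $\mu=n_0h^d$. Then $\lambda\le n_0$, $\mu\to\infty$, $\mu=o(\log N)$, and $\mu_n\le4\mu$ on $\mathcal N$. Put $w=bV\mu/2$ and $u=4MpV\mu=e^{-5}w$. Let $k$ be the least integer such that
$$k\ge w/2,\qquad\lambda(e^2u/k)^k\le1.$$
Then $k\to\infty$. Also $k=o(\log N)$, since for every $\delta>0$ the integer $\lceil\delta\log N\rceil$ eventually satisfies both requirements. Conditioning on $U$ and using (14), we get, for each $n\in\mathcal N$,
$$P\{\text{some candidate has score}\ge k\text{ at time }n\}\le2\lambda(eu/k)^k\le2e^{-k}.\tag{17}$$

We next find a large cluster near $G$. Let $q$ be the probability that a Poisson variable with mean $w$ is at least $k$. If $k=\lceil w/2\rceil$, then $q\ge1/2$ for large $N$. Otherwise minimality gives $\lambda>(e^3(k-1)/w)^{k-1}$, while $q\ge e^{-2k}(w/k)^k$. In that case $\lambda q\ge e^{k-4}w/k$.

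In both cases $q\min(\lambda,h^{-d})\to\infty$. By Lemma 1, with probability tending to one some $X_{i^*}\in G$ with $i^*\le\lambda$ has $k$ neighbours among $X_1,\ldots,X_{n_0}$ at distance less than $h$. Designate $i^*$ and exactly $k$ such neighbours by a rule that depends only on the sample.

The $h_n$ are distinct, so the finitely many numbers $\|X_i-X_l\|^d/h_n^d$, with $i<l\le2N$ and $n\in\mathcal N$, are almost surely distinct. Take $L_j$ so large that, with probability at least $1-1/N$, no two fall in the same interval. Let $A$ be the event that this separation holds and the cluster exists.

On $A$, call $n\in\mathcal N$ a *hit* if all $k$ designated neighbours lie in $X_{i^*}+h_nE_j$. Given the sample, hits occur independently, each with probability $(p2^{-j})^k=N^{-o(1)}$. So there is a first hit $n^*$ with probability tending to one. At time $n^*$ the score of $X_{i^*}$ is at least $k$.

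The conditional probability $\pi_n$ that $n^*=n$ is the same for all samples in $A$. Scores of candidates with $f>a$ involve no designated pair, and hence none of the intervals that determine the hits. Given the sample, these scores are thus independent of $n^*$. By (17), the probability that $A$ occurs and one of them reaches $k$ at time $n^*$ is at most $\sum_n\pi_n\,2e^{-k}\le2e^{-k}$.

We can therefore choose $N=N_j\ge j$ and $L_j$ so that, with probability at least $1-2^{-j}$, there is an $n\ge N_j$ at which every maximizer has $f\le a$. The Borel–Cantelli lemma and Fubini's theorem show that almost every $U$ has the stated property. Q.E.D.

*Proof of Theorem 4: sufficiency.* Condition (11) passes to dominated densities, so we need only treat $K$. Let (10) hold from $n_0\ge2$ on, and let $N=N(x)$ be the first $m\ge n_0$ with $\varepsilon\mu_m\ge K(x)$.

For $n\ge n_0$ we have $n^{\bar K/(\varepsilon\mu_n)}\le N$. This is clear for $n<N$, and follows from the monotonicity of $\mu_n/\log n$ for $n\ge N$. If $N\ge2n_0$, each $m\in[N/2,N)$ satisfies $K>\varepsilon\mu_m\ge\varepsilon\mu_N/2\ge K/2$. Hence
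$$\int KN\le2n_0+8\varepsilon\sum_m\mu_mT(\varepsilon\mu_m)<\infty.$$
Dominated convergence gives $\Delta_n(\varepsilon,n)\to0$. With $m_n=n$, the bound (16) is summable for every $\varepsilon$, and strong consistency follows.

*Necessity.* Let the series diverge for some $\varepsilon$. Then $\Phi(\theta)=\infty$ for all $\theta>0$, since $\mu_n/\log n\to\infty$. By Theorem 3 we may assume (9).

Write $\lambda(l),\mu(l)$ for the values at $n=2^l$. All indices $l$ below are taken sufficiently large. Put
$$v_l=|\{\varepsilon\mu(l-1)<K\le\varepsilon\mu(l)\}|,\qquad w_l=2^l\lambda(l)\mu(l)v_l.$$
If $2^m<n\le2^{m+1}$, then $T(\varepsilon\mu_n)\le\sum_{l>m}v_l$. Changing the order of summation gives $\sum w_l=\infty$. Reduce $v_l$, where necessary, to replace $w_l$ by $\min(w_l,1)$. The series still diverges.

Let $E_l=E(v_l/V,L_l)$, and let $E_l'$ be its part where $\|x\|^d>1/2$. Choose $L_l$ so large that, for distinct $n,n'\in(2^l,2^{l+1}]$, the numbers $\|x/h_n\|^d$ and $\|x/h_{n'}\|^d$ never share an interval within $(1/2,1)$. With $K_0$ as before, put
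$$K'=\max\big(K_0,\ \sup_l\varepsilon\mu(l-1)1_{E_l}\big),$$
redefined as zero on the null set where it is infinite. Then $I=\int K'\in[1,2]$, and $K'/I$ is dominated by $K$.

Take any uniformly continuous density $f$, and put $\delta=\min(\varepsilon/25,M/3)$. Choose a closed ball $G$ with $M-2\delta\le f\le M-\delta$ on a neighbourhood of $G$. For $2^l<n\le2^{l+1}$, $i\le\lambda(l)$ and $i<j\le2^l$, let
$$B_{nij}=\{X_i\in G,\ X_i-X_j\in h_nE_l'\}.$$
Let $A_{nj}$ be the event that, once $X_j$ is deleted, every remaining candidate $x$ has a score within $\delta\mu_n$ of $I\mu_nf(x)$. By Lemma 4 and bounded convergence over $K'$, we have $P\{A_{nj}\}\to1$ uniformly in $j$.

On $A_{nj}\cap B_{nij}$, the point $X_j$ adds at least $\varepsilon\mu(l-1)\ge\varepsilon\mu_n/4>6\delta\mu_n$ to the score of $X_i$. For large $n$ it satisfies $f(X_j)\le M-\delta$ and adds nothing to candidates with $f>M-\delta$. Hence every maximizer has $f\le M-\delta$.

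Take a finite range of $l$, starting arbitrarily late, with $1\le\sum w_l\le2$. Let $Y$ count the events $B_{nij}$ that occur in this range, and let $Y'$ count the events $A_{nj}\cap B_{nij}$. For each $l$, the sum of $h_n^dv_l$ over its triples $(n,i,j)$ lies between $w_l/8$ and $w_l$. Since $A_{nj}$ does not involve $X_j$, integrating first over $X_j$ gives $EY'\ge c>0$. Likewise $EY\le2M$.

For two different pairs $\{i,j\}$ and $\{i',j'\}$, conditioning on $K'$ gives
$$P\{B_{nij}\cap B_{n'i'j'}\}\le M^2h_n^dv_l\,h_{n'}^dv_{l'}.$$
For the same pair and $n\ne n'$, conditioning on the sample gives
$$P\{B_{nij}\cap B_{n'ij}\}\le P\{B_{nij}\}\,v_{l'}/V.$$
As $\sum2^{l}v_{l}\le2$ over the range, we obtain $EY^2\le C$, with $c$ and $C$ independent of the range. By the Cauchy–Schwarz inequality, $P\{Y'>0\}\ge c^2/C$.

Thus, with probability at least $c^2/C$, there are infinitely many $n$ at which every maximizer has $f\le M-\delta$. By Fubini's theorem, some realization of $K'/I$ is not strongly consistent. Q.E.D.

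*Proof of the Corollary.* Let $K\in L^p$ and $\lambda=O(\mu^{p-1})$. Since $(\log t)/t$ decreases for $t\ge e$, we have $\lambda^{t/(\varepsilon\mu)}\le C_\varepsilon\max(t,e)^{p-1}$ for $0\le t\le\varepsilon\mu$ and large $n$. So (9) holds by dominated convergence, and we have seen that (9) gives weak consistency for any $K$.

Under (10), if $n\lambda_n=O(\mu_n^{p-1})$, the sum of $\lambda_n\mu_n$ over those $n\ge n_0$ with $\varepsilon\mu_n<K(x)$ is at most $C(K(x)/\varepsilon)^p$. Integration gives (11).

If $\lambda_n/\mu_n^{p-1}$ is unbounded, choose $n_j$ at which it exceeds $2^j$ and $\mu_{n_j}\ge j^2$. Let $K$ equal $\mu_{n_j}$ on disjoint sets of volumes $2^{-j-1}\mu_{n_j}^{-p}$, and complete it to a density with a bounded part. Then $K\in L^p$, $\Phi(\theta)=\infty$ for all $\theta>0$, and $\lambda\mu T(\mu/2)\ge1/2$ at each $n_j$. Theorem 3(ii) supplies a counterexample, which lies in $L^p$ because it is dominated by $K$.

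If $n\lambda_n/\mu_n^{p-1}$ is unbounded, make the same construction with this ratio. Under (10), the terms of (11) with $\varepsilon=1/3$ and $n_j<n\le2n_j$ add up to at least $1/2$. Theorem 4 applies. Q.E.D.

*Proof of Theorem 5.* Put $L=\log(\lambda\mu)$. Since $\mu\to\infty$, (12) is equivalent to $\mu/L^{\beta-1}\to\infty$. Let $\xi_{ij}=\log(h^d/\|X_i-X_j\|^d)$, and scale $K$ so that $S_i=\sum_{j\ne i}(\xi_{ij})_+^\beta$. Write $I=\int K$ and $\xi_i=\max_{j\ne i}\xi_{ij}$.

Given $X_i$, the $\xi_{ij}$ are independent, with densities at most $MVh^de^{-t}$. Therefore
$$P\{\max_{i\le\lambda}\xi_i>L+D\}\le MVe^{-D}.\tag{18}$$
If $f>0$ on a closed ball $G$, Lemma 1 with $r^d=h^de^{-L-D}$ gives, for each fixed real $D$,
$$P\{\xi_i\ge L+D\text{ for some candidate }X_i\in G\}\ge1-\exp(-ce^{-D})-o(1),\tag{19}$$
where $c>0$ does not depend on $D$. If $u\to\infty$, Bernstein's inequality shows that the terms of $S_i$ with $\xi_{ij}\le u$ add up to
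$$I\mu f(X_i)+o_P(\mu)+O_P(u^\beta L),\tag{20}$$
uniformly over the candidates. Here we used $\int K^2<\infty$ and $\sqrt{\mu L}\le\mu u^{-\beta}+u^\beta L$.

Along indices with $\mu\ge L^{\beta+2}$, take $u=2L$. Then (18) and (20) give consistency. So assume that $\mu\le L^{\beta+2}$, and take $u=L^{(\beta-2)/(2\beta)}$. Then $u^\beta L=o(L^{\beta-1})$ and $\log(\mu L)=o(u)$.

A sum of $m$ independent standard exponential variables exceeds $x$ with probability at most $L^me^{-(1-1/L)x}$. Consequently, the probability that some candidate has $m\ge2$ values $\xi_{ij}>u$ whose sum exceeds $L+(m-1)u/2$ is at most
$$e\sum_{m\ge2}(MV\mu Le^{-u/8})^m\to0.$$
Off this event, a candidate with $m\ge2$ such values has $m\le L$. By convexity, these values contribute at most $L^\beta+Lu^\beta$ to its score. Hence there is $R=o_P(\mu+L^{\beta-1})$ such that all candidates satisfy
$$\begin{aligned}S_i&\le I\mu f(X_i)+\max(L,\xi_i)^\beta+R,\\ S_i&\ge I\mu f(X_i)+\xi_i^\beta-R\qquad\text{if }\xi_i>u.\end{aligned}\tag{21}$$

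Suppose that (12) holds, and choose $G$ on which $f\ge M-\varepsilon>0$. By (18) and (19), for large $D$ it is very probable that all $\xi_i\le L+D$ and that some candidate in $G$ has $\xi_i\ge L-D$. Since $(L+D)^\beta-(L-D)^\beta=o(\mu)$, (21) then gives $f(Z_n)\ge M-\varepsilon-o_P(1)$. This proves consistency.

Suppose instead that $\mu\le CL^{\beta-1}$ along a subsequence. Choose $G$ with $0<f\le M/2$ on a neighbourhood of $G$, and choose $D_0$ with $\beta D_0>IMC$. For $D>0$, consider the event that some candidate in $G$ has $\xi_i\ge L+D+D_0$, while no candidate with $f>M/2$ has $\xi_i>L+D$. By (21), this forces $f(Z_n)\le M/2$, apart from an event of probability $o(1)$.

If the first requirement holds and the second fails, two different pairs have $\xi_{ij}>L+D$. This has probability at most $(MV)^2e^{-2D}$. By (19), along the subsequence,
$$\liminf P\{f(Z_n)\le M/2\}\ge1-\exp(-ce^{-D-D_0})-(MV)^2e^{-2D},$$
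which is positive for large $D$. Q.E.D.

## RÉSUMÉ

On estime le mode d'une densité uniformément continue en maximisant un estimateur à noyau sur les $\lambda_n$ premières observations. Lorsque $h_n\to0$, $nh_n^d\to\infty$ et $\lambda_n\to\infty$, on caractérise la convergence en probabilité pour la classe des noyaux bornés et pour des classes de noyaux non bornés. Sous des hypothèses de monotonie, on caractérise aussi la convergence presque sûre.
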